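# Symmetric multisplitting with several orderings for a symmetric positive definite matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel symmetric multisplitting method $x^{m+1}=x^m+G(b-Ax^m)$ is studied for a general s.p.d. (symmetric positive definite) matrix $A$. The splittings are of block Gauss–Seidel type and are built from a Stieltjes diagonally compensated reduced matrix of $A$. They share one two-side weak regular splitting of the diagonal blocks, and the weights are constant on each block. Cao and Liu (Linear Algebra Appl. 285 (1998) 309–319) proved convergence when $G$ is s.p.d. and each splitting retains a single block column below the diagonal. Here the splittings may retain arbitrary block triangular parts, taken in different orderings of the blocks. With at most two orderings the method always converges. With at most four it converges if and only if $G$ is s.p.d. An example shows that this fails for five. For band, Jacobi and SSOR splittings of the diagonal blocks, the results are extended to overrelaxation.

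*Keywords:* Multisplitting; Symmetric positive definite matrix; Diagonally compensated reduction; Gauss–Seidel splitting; Ordering

## 1. Introduction

We are concerned with the parallel iterative solution of

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n,n}$ is s.p.d. The multisplitting method of O'Leary and White [1] allows arbitrary weighting matrices for suitable splittings of monotone matrices and H-matrices (cf. [1,2]). For s.p.d. matrices the usual results need scalar weighting matrices [1] or a special form of $A$ and of the weights [3]. Related nonstationary, two-stage and relaxed methods are treated in [4–7]. Nonscalar weights are a real difficulty: even for an s.p.d. M-matrix, the restricted additive Schwarz iteration need not contract the energy norm [8].

The closest earlier work is that of Cao and Liu [9], who applied the diagonally compensated reduction [10] to the symmetric multisplitting method (cf. [11]). Their main theorem [9, Theorem 2] holds for every s.p.d. matrix and all weights that are constant on blocks. It assumes that the preconditioning matrix $G$ is s.p.d. and that the $k$th splitting retains only the $k$th block column below the diagonal. The second assumption excludes Gauss–Seidel sweeps along a chain of three or more blocks. Their proof rests on a nonnegative iteration matrix, and nonnegativity can be lost for such sweeps.

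In this paper we keep the assumptions of [9, Theorem 2] on the diagonal blocks and the weights, and we allow sweeps of any length and any overlap. The theorem remains true for up to four different orderings of the blocks (Theorem 3), and four is best possible (Example 1). With at most two orderings, e.g. for any mixture of forward and backward sweeps, the assumption on $G$ is not needed. We do not know whether it can also be dropped for three or four orderings. Theorem 4 and Corollary 1 treat overrelaxation for a class of symmetric splittings of the diagonal blocks.

## 2. Preliminaries

The relations $\leqslant,\geqslant$ and the operations $|\cdot|$, $\max$, $\min$ are taken entrywise, and $x^\pm=\max(\pm x,0)$. For symmetric matrices, $X\prec Y$ ($X\preceq Y$) means that $Y-X$ is positive definite (semidefinite). The spectral radius is denoted by $\rho(\cdot)$, and $\|x\|_Y^2=x^{\rm T}Yx$ for an s.p.d. matrix $Y$.

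A Z-matrix has nonpositive off-diagonal entries. An M-matrix is a Z-matrix with a nonnegative inverse, and a Stieltjes matrix is an s.p.d. Z-matrix. Following [9], a splitting $Y=B-N$ is *two-side weak regular* if $B^{-1}$, $B^{-1}N$ and $NB^{-1}$ are nonnegative. We use the following classical facts (cf. [12,13]).

- The Stieltjes matrices are exactly the symmetric M-matrices.
- If $Y$ is an M-matrix and $X\geqslant Y$ is a Z-matrix, then $X$ is an M-matrix and $\rho(X^{-1}(X-Y))<1$.
- If $Y$ is an M-matrix, then for every vector $c$ there is a vector $\delta$ with

$$\delta\geqslant0,\qquad Y\delta+c\geqslant0,\qquad \delta^{\rm T}(Y\delta+c)=0. \tag{2.1}$$

The diagonally compensated reduction of Axelsson and Kolotilina [10] associates with every s.p.d. matrix $A$ a Stieltjes matrix $\widehat A$ such that

$$A\preceq\widehat A. \tag{2.2}$$

For instance, one may delete each positive off-diagonal entry of $A$ and add it to the diagonal entry of its row. In what follows $\widehat A$ is any Stieltjes matrix satisfying (2.2).

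The first lemma is the standard convergence criterion.

**Lemma 1.** *Let $A$ be s.p.d., let $G$ be symmetric and let $H=I-GA$. Then $\|H\|_A=\rho(H)$, and $\rho(H)<1$ if and only if $0\prec G\prec2A^{-1}$.*

**Proof.** The matrix $A^{1/2}HA^{-1/2}=I-A^{1/2}GA^{1/2}$ is symmetric. Its eigenvalues lie in $(-1,1)$ exactly when $0\prec A^{1/2}GA^{1/2}\prec2I$. □

The next facts are familiar from discrete potential theory (cf. [14]).

**Lemma 2.** *Let $D$ be a Stieltjes matrix.*

(i) *For every $x$ we have $(x^+)^{\rm T}Dx^-\leqslant0$, $\||x|\|_D\leqslant\|x\|_D$ and $\|x^+\|_D\leqslant\|x\|_D$.*

(ii) *If $Ds\geqslant0$ and $Dt\geqslant0$, then $D\min(s,t)\geqslant0$.*

(iii) *If $0\leqslant Dt\leqslant Ds$, then $\|t\|_D\leqslant\|s\|_D$.*

**Proof.** (i) The supports of $x^+$ and $x^-$ are disjoint, so only off-diagonal entries of $D$ occur in $(x^+)^{\rm T}Dx^-$. The norm inequalities follow by expanding $\|x^+\pm x^-\|_D^2$.

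(ii) If $s_j\leqslant t_j$, then $(D\min(s,t))_j\geqslant(Ds)_j\geqslant0$. The other case is symmetric.

(iii) Since $D^{-1}\geqslant0$, we have $s,t\geqslant0$. Hence $\|s\|_D^2-\|t\|_D^2=(s+t)^{\rm T}D(s-t)\geqslant0$. □

Our basic tool turns two-side weak regularity into an energy inequality. Its proof uses a majorant of least energy, together with the device of bounding a Hilbert space norm by estimating an operator and its adjoint in another norm (cf. Lax [15]).

**Lemma 3.** *Let $D$ be a Stieltjes matrix and let $D=B-N$ be two-side weak regular. For every $x$ there is a vector $y\geqslant|x|$ such that*

$$\|x\|_D^2+\|y\|_D^2\leqslant2x^{\rm T}Bx. \tag{2.3}$$

**Proof.** We may assume that $x$ has no zero entry. The general case follows by approximation and passage to a subsequence, because (2.3) keeps $y$ bounded.

Let $y$ minimize $\|y\|_D^2$ subject to $y\geqslant|x|$. Then $y>0$, $Dy\geqslant0$, and $(Dy)_j=0$ whenever $y_j>|x_j|$. Thus $V=\operatorname{diag}((Dy)_j/y_j)$ satisfies

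$$V\geqslant0,\qquad Vy=Dy,\qquad x^{\rm T}Vx=\|y\|_D^2.$$

Put $W=D+V$ and $T=I-B^{-1}W$. The adjoint of $T$ in the $W$-inner product is $T^*=I-B^{-\rm T}W$. Since $I-B^{-1}D\geqslant0$ and $B^{-1}V\geqslant0$,

$$|T|y\leqslant(I-B^{-1}D)y+B^{-1}Vy=y.$$

Since $I-B^{-\rm T}D=(NB^{-1})^{\rm T}\geqslant0$, we get $|T^*|y\leqslant y$ in the same way. Hence $\|T\|_W^2=\rho(T^*T)\leqslant1$.

For $z=W^{-1}Bx$ we have $Tz=z-x$. The inequality $\|z-x\|_W^2\leqslant\|z\|_W^2$ reads $x^{\rm T}Wx\leqslant2x^{\rm T}Bx$, which is (2.3). □

## 3. Main results

Partition the unknowns into $J$ blocks and write

$$\widehat A=D-C,\qquad D=\operatorname{diag}(D_1,\dots,D_J),\qquad C=C^{\rm T}\geqslant0, \tag{3.1}$$

where $D$ is a Stieltjes matrix. Normally $D$ is the block diagonal part of $\widehat A$, but $C$ is allowed to have nonzero diagonal blocks. Let $B=\operatorname{diag}(B_1,\dots,B_J)$ be nonsingular. We consider multisplittings $(M_k,M_k-A,E_k)$, $k=1,\dots,K$, of $A$ with

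$$M_k=B-L_k, \tag{3.2}$$

$$E_k=\operatorname{diag}(d_1^{(k)}I_1,\dots,d_J^{(k)}I_J),\qquad d_i^{(k)}\geqslant0,\qquad\sum_{k=1}^KE_k=I, \tag{3.3}$$

where $I_i$ is the identity matrix of the $i$th block. If all blocks have order one, the weighting matrices (3.3) are arbitrary. The parallel symmetric multisplitting method is

$$x^{m+1}=x^m+G(b-Ax^m),\qquad G=\frac12\sum_{k=1}^K\left(E_kM_k^{-1}+M_k^{-\rm T}E_k\right). \tag{3.4}$$

**Definition.** The matrices $L_1,\dots,L_K$ are *$q$-ordered* if $\{1,\dots,K\}$ can be divided into classes $\mathcal K_1,\dots,\mathcal K_q$, possibly empty, and there are nonnegative matrices $L^{(1)},\dots,L^{(q)}$ such that

$$0\leqslant L_k\leqslant L^{(r)}\quad(k\in\mathcal K_r),\qquad L^{(r)}+(L^{(r)})^{\rm T}\leqslant C,\qquad r=1,\dots,q. \tag{3.5}$$

The name comes from the principal example. Given $q$ orderings of the blocks, let $L^{(r)}$ consist of those blocks $C_{ij}$ for which $j$ precedes $i$ in the $r$th ordering.

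In particular, suppose that processor $k$ makes a forward or a backward Gauss–Seidel sweep over an arbitrary set of blocks. Then the $L_k$ are 2-ordered, however many processors there are and however the sets overlap. The multisplitting of [9] is the special 1-ordered case in which $K=J$ and $L_k$ consists of $C_{k+1,k},\dots,C_{Jk}$.

If $D=B-N$ is two-side weak regular, then $B^{-1}D\leqslant I$. Multiplying by $D^{-1}\geqslant0$ gives

$$0\leqslant B^{-1}\leqslant D^{-1}. \tag{3.6}$$

So (3.5) implies $\rho(B^{-1}L_k)\leqslant\rho(D^{-1}C)<1$. Hence $M_k$ is nonsingular and $(I-B^{-1}L_k)^{-1}\geqslant0$.

**Remark 1.** For their multisplitting, Cao and Liu show that $I-G\widehat A\geqslant0$ and deduce $\rho(I-G\widehat A)<1$ [9, Theorem 1]. By Lemma 1, this already makes $G$ s.p.d. in their case. The argument does not extend even to one ordering. Take $\widehat A=\operatorname{tridiag}(-1,2,-1)$ of order 3 and $B=D=2I$. Let $M_1$ be the lower triangular part of $\widehat A$, and let $M_2=2I$, $E_1=\operatorname{diag}(0,0,1)$, $E_2=I-E_1$. Then the $(1,3)$ entry of $I-G\widehat A$ is $-1/8$.

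We first bound $G$ from above. The following lemma gives one majorant for all local solutions belonging to the same ordering.

**Lemma 4.** *Let $D=B-N$ be two-side weak regular and let (3.1), (3.2) and (3.5) hold. For every $r$, every $f\in\mathbb R^n$ and every $p\geqslant0$ there is a vector $\delta_r\geqslant0$ such that*

$$M_k^{-1}f\leqslant p+\delta_r\qquad(k\in\mathcal K_r), \tag{3.7}$$

$$p^{\rm T}L^{(r)}\delta_r\leqslant\delta_r^{\rm T}(f-\widehat Ap)-\|\delta_r\|_{\widehat A}^2. \tag{3.8}$$

**Proof.** Write $L=L^{(r)}$. The Z-matrix $D-L\geqslant\widehat A$ is an M-matrix. By (2.1) there is $\delta\geqslant0$ such that $\alpha=p+\delta$ satisfies

$$(D-L)\alpha\geqslant f,\qquad\delta^{\rm T}\big((D-L)\alpha-f\big)=0.$$

Since $\alpha\geqslant0$, for $k\in\mathcal K_r$ we have

$$B^{-1}(f+L_k\alpha)\leqslant B^{-1}(f+L\alpha)\leqslant B^{-1}D\alpha\leqslant\alpha.$$

Thus $B^{-1}f\leqslant(I-B^{-1}L_k)\alpha$. Multiplication by $(I-B^{-1}L_k)^{-1}\geqslant0$ gives (3.7) with $\delta_r=\delta$.

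Next, $L^{\rm T}\leqslant C-L=(D-L)-\widehat A$, and so

$$p^{\rm T}L\delta\leqslant\delta^{\rm T}(D-L)p-\delta^{\rm T}\widehat Ap=\delta^{\rm T}(f-\widehat Ap)-\delta^{\rm T}(D-L)\delta.$$

As $\delta\geqslant0$ and $D-L\geqslant\widehat A$, this proves (3.8). □

**Theorem 1.** *Let $\widehat A$ be a Stieltjes matrix written as in (3.1), and let $D=B-N$ be two-side weak regular. If the multisplitting has the form (3.2), (3.3) with 4-ordered $L_k$, then $G\prec2\widehat A^{-1}$.*

**Proof.** Let $f\ne0$ and put

$$u=\widehat A^{-1}f,\qquad g=B^{-\rm T}f,\qquad x_k=M_k^{-1}f,\qquad\mu=\sum_kE_kL_kx_k.$$

We have $x_k=B^{-1}(f+L_kx_k)$, and $E_k$ commutes with $B^{-1}$. Therefore

$$f^{\rm T}Gf=f^{\rm T}\sum_kE_kx_k=g^{\rm T}(f+\mu). \tag{3.9}$$

Apply Lemma 3 to $g$, and set $p=(y+g)/2$ and $p'=(y-g)/2$. Then $p,p'\geqslant0$, $g=p-p'$, and

$$\|p\|_D^2+\|p'\|_D^2=\tfrac12\big(\|g\|_D^2+\|y\|_D^2\big)\leqslant g^{\rm T}Bg=g^{\rm T}f. \tag{3.10}$$

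Let $\delta_1,\dots,\delta_4$ be given by Lemma 4 for $f$ and $p$. By (3.5) and (3.7), every $L_kx_k$ is bounded above by $Cp+\sum_rL^{(r)}\delta_r$. Hence so is $\mu$. Completing the square in (3.8) gives

$$p^{\rm T}L^{(r)}\delta_r\leqslant\tfrac14\|u-p\|_{\widehat A}^2-\big\|\delta_r-\tfrac12(u-p)\big\|_{\widehat A}^2.$$

Summing over the four classes, we obtain

$$p^{\rm T}(f+\mu)\leqslant p^{\rm T}f+p^{\rm T}Cp+\|u-p\|_{\widehat A}^2=u^{\rm T}f-p^{\rm T}f+\|p\|_D^2. \tag{3.11}$$

Equality requires $u=p+2\delta_r$ for all $r$, and hence $u\geqslant0$.

The same argument applied to $-f$ and $p'$ gives

$$-p'^{\rm T}(f+\mu)\leqslant u^{\rm T}f+p'^{\rm T}f+\|p'\|_D^2, \tag{3.12}$$

where equality requires $u\leqslant0$. Since $u\ne0$, at least one of (3.11) and (3.12) is strict. Adding them and using (3.9) and (3.10), we find

$$f^{\rm T}Gf<2u^{\rm T}f-g^{\rm T}f+\|p\|_D^2+\|p'\|_D^2\leqslant2f^{\rm T}\widehat A^{-1}f.\qquad\square$$

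To bound $G$ from below we need one more lemma on Stieltjes matrices. In this lemma and in the proof of Theorem 2, $\|\cdot\|$ stands for $\|\cdot\|_D$.

**Lemma 5.** *Let $D$ be a Stieltjes matrix, let $x,\mu\in\mathbb R^n$ and let $y\geqslant|x|$. Put*

$$v_\pm=D^{-1}\mu^\pm,\qquad t=v_++v_-,\qquad z=\max(x-v_+,\,-x-v_-).$$

*Then there are vectors $w'\geqslant z^+$ and $w''\geqslant z+t$ such that*

$$\|w'\|^2+\|w''\|^2\leqslant\|x\|^2+\|y\|^2-2\mu^{\rm T}x+\|t\|^2. \tag{3.13}$$

**Proof.** Let $e=x-D^{-1}\mu=x-v_++v_-$, and define

$$\kappa=\min(v_+,v_-),\qquad\sigma=y+|e|,\qquad\eta=\big|y-|e|\big|,\qquad\eta'=\min(t,\eta+2\kappa),$$

$$w'=\tfrac12(\sigma-\eta')^+,\qquad w''=\tfrac12(\sigma+\eta').$$

We have $2z+t=|x+e|\leqslant\sigma$. Since $\eta'\leqslant t$, this gives $w'\geqslant z^+$. It also gives $z+t\leqslant(\sigma+t)/2$. Moreover,

$$z+t=\max(x+v_-,\,-x+v_+),\qquad x+v_-=e+v_+,\qquad-x+v_+=-e+v_-.$$

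Hence $z+t\leqslant\max(y,|e|)+\kappa=(\sigma+\eta+2\kappa)/2$. The two bounds on $z+t$ show that $w''\geqslant z+t$.

To estimate the norms, put $\xi=(\eta+2\kappa-t)^+$. Then $\eta+2\kappa=\eta'+\xi$ and $t-\eta'=(\eta+2\kappa-t)^-$. Since $Dt=|\mu|\geqslant0$, Lemma 2(i) yields

$$\xi^{\rm T}D\eta'=\xi^{\rm T}Dt-\xi^{\rm T}D(t-\eta')\geqslant0.$$

Also $\eta\leqslant t-2\kappa+\xi$, and $D\kappa\geqslant0$ by Lemma 2(ii). Consequently

$$\begin{aligned}
\|\eta'\|^2&\leqslant\|\eta+2\kappa\|^2-\|\xi\|^2\\
&\leqslant\|\eta\|^2+4\kappa^{\rm T}D(t-2\kappa+\xi)+4\|\kappa\|^2-\|\xi\|^2\\
&=\|\eta\|^2+4\kappa^{\rm T}Dt-\|2\kappa-\xi\|^2.
\end{aligned}$$

Here $\kappa^{\rm T}Dt\leqslant v_-^{\rm T}\mu^++v_+^{\rm T}\mu^-=2v_+^{\rm T}Dv_-$. By Lemma 2(i) and the parallelogram law,

$$\begin{aligned}
\|w'\|^2+\|w''\|^2&\leqslant\tfrac12\big(\|\sigma\|^2+\|\eta'\|^2\big)\\
&\leqslant\tfrac12\big(\|y+|e|\|^2+\|y-|e|\|^2\big)+4v_+^{\rm T}Dv_-\\
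&\leqslant\|y\|^2+\|e\|^2+4v_+^{\rm T}Dv_-.
\end{aligned}$$

Finally, $\|e\|^2=\|x\|^2-2\mu^{\rm T}x+\|t\|^2-4v_+^{\rm T}Dv_-$, and (3.13) follows. □

**Theorem 2.** *Let $\widehat A$ be a Stieltjes matrix written as in (3.1), and let $D=B-N$ be two-side weak regular. If the multisplitting has the form (3.2), (3.3) with 2-ordered $L_k$, then $G$ is s.p.d.*

**Proof.** Let $f\ne0$ and $x_k=M_k^{-1}f$. A subscript $[i]$ denotes the $i$th block of a vector. For each $i$ choose an index $k(i)$ that minimizes $f_{[i]}^{\rm T}(x_k)_{[i]}$, and define $x$ and $\mu$ by

$$x_{[i]}=(x_{k(i)})_{[i]},\qquad\mu_{[i]}=(L_{k(i)}x_{k(i)})_{[i]}.$$

Since $B$ is block diagonal, $Bx=f+\mu$. By (3.3),

$$f^{\rm T}Gf=\sum_i\sum_kd_i^{(k)}f_{[i]}^{\rm T}(x_k)_{[i]}\geqslant f^{\rm T}x=x^{\rm T}Bx-\mu^{\rm T}x.$$

Take $y$ from Lemma 3, and then $v_\pm,t,z,w',w''$ from Lemma 5. These lemmas give

$$2f^{\rm T}Gf\geqslant\|w'\|^2+\|w''\|^2-\|t\|^2. \tag{3.14}$$

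For $r=1,2$ put

$$\alpha_r=\max_{k\in\mathcal K_r}x_k^+,\qquad\beta_r=\max_{k\in\mathcal K_r}x_k^-,$$

$$a_r=D^{-1}L^{(r)}\alpha_r,\qquad c_r=D^{-1}L^{(r)}\beta_r,\qquad s_r=a_r+c_r,$$

where an empty maximum is zero. These vectors are nonnegative, as are $Da_r$ and $Dc_r$, and

$$-Dc_r\leqslant L_kx_k\leqslant Da_r\qquad(k\in\mathcal K_r). \tag{3.15}$$

Let $w_r$ agree with $w'$ on the blocks $i$ with $k(i)\in\mathcal K_r$, and with $w''$ on the other blocks. We claim that

$$\alpha_r+\beta_r\leqslant s_r+w_r. \tag{3.16}$$

We verify this on a fixed block $i$. The vector inequalities in the verification refer to that block only, which is legitimate because $B$ and $D$ are block diagonal. If a vector $\zeta$ satisfies $\zeta-c_r\leqslant x_k\leqslant\zeta+a_r$ for all $k\in\mathcal K_r$, then

$$\alpha_r+\beta_r\leqslant(\zeta+a_r)^++(c_r-\zeta)^+=s_r+\max(\zeta-c_r,\,-\zeta-a_r,\,0). \tag{3.17}$$

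*Case 1: $k(i)\notin\mathcal K_r$.* We have $x_k=B^{-1}f+B^{-1}L_kx_k$. By (3.6) and (3.15) we may take $\zeta=B^{-1}f=x-B^{-1}\mu$. Since $-v_-\leqslant B^{-1}\mu\leqslant v_+$, the last term of (3.17) is at most

$$|\zeta|\leqslant\max(x+v_-,\,-x+v_+)=z+t\leqslant w''.$$

*Case 2: $k(i)\in\mathcal K_r$.* Now (3.15) gives

$$\mu^+\leqslant Da_r,\qquad\mu^-\leqslant Dc_r, \tag{3.18}$$

so that $v_+\leqslant a_r$ and $v_-\leqslant c_r$. Since $Da_r-\mu\geqslant0$, for $k\in\mathcal K_r$ we get from (3.6)

$$x_k-x=B^{-1}(L_kx_k-\mu)\leqslant B^{-1}(Da_r-\mu)\leqslant a_r-D^{-1}\mu.$$

Likewise $x_k-x\geqslant-B^{-1}(Dc_r+\mu)\geqslant-c_r-D^{-1}\mu$. Thus we may take $\zeta=x-v_++v_-$. Then $\zeta-c_r\leqslant x-v_+$ and $-\zeta-a_r\leqslant-x-v_-$. So the last term of (3.17) is at most $z^+\leqslant w'$, and (3.16) is proved.

On each block, one of $w_1,w_2$ equals $w'$ and the other equals $w''$. Hence

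$$\|w_1\|^2+\|w_2\|^2=\|w'\|^2+\|w''\|^2.$$

On a block with $k(i)\in\mathcal K_r$, (3.18) gives $0\leqslant Dt\leqslant Ds_r$. Applying Lemma 2(iii) block by block, we get $\|t\|^2\leqslant\|s_1\|^2+\|s_2\|^2$. Therefore (3.14) implies

$$2f^{\rm T}Gf\geqslant\sum_{r=1}^2\big(\|w_r\|^2-\|s_r\|^2\big).$$

Put $\varphi_r=s_r+w_r$. By (3.16) and (3.5),

$$\begin{aligned}
\|w_r\|^2-\|s_r\|^2&=\varphi_r^{\rm T}D\varphi_r-2\varphi_r^{\rm T}L^{(r)}(\alpha_r+\beta_r)\\
&\geqslant\varphi_r^{\rm T}\big(D-L^{(r)}-(L^{(r)})^{\rm T}\big)\varphi_r\geqslant\varphi_r^{\rm T}\widehat A\varphi_r.
\end{aligned}$$

For $k\in\mathcal K_r$ we have $\varphi_r\geqslant|x_k|$ and $x_k\ne0$. So at least one $\varphi_r$ is nonzero, and $f^{\rm T}Gf>0$. □

We can now state the convergence theorem. It contains Theorems 2 and 2′ of [9].

**Theorem 3.** *Let $A$ be s.p.d., and let $\widehat A\succeq A$ be a Stieltjes matrix written as in (3.1). Assume that the multisplitting has the form (3.2), (3.3), with $D=B-N$ two-side weak regular.*

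(a) *If the $L_k$ are 2-ordered, then $G$ is s.p.d. and the method (3.4) converges.*

(b) *If the $L_k$ are 4-ordered, then the method (3.4) converges if and only if $G$ is s.p.d.*

**Proof.** A 2-ordered family is also 4-ordered. In both cases, Theorem 1 and (2.2) give $G\prec2\widehat A^{-1}\preceq2A^{-1}$. Now (b) follows from Lemma 1, and (a) follows from (b) and Theorem 2. □

**Remark 2.** In case (a), $G$ can serve as a preconditioner for the conjugate gradient method. Moreover, for fixed $D$, $C$, $B$ and $K$, the 2-ordered families and the weights (3.3) form a compact set. On this set $\|I-GA\|_A$ is continuous and less than 1. Hence the iteration still converges geometrically if the family and the weights are changed at every step.

The number four in Theorem 1 and Theorem 3(b) cannot be increased.

**Example 1.** Let $\mathbf 1=(1,1,1,1,1)^{\rm T}$ and

$$A=\widehat A=\begin{pmatrix}10I&-\mathbf 1&-9\cdot\mathbf 1\\-\mathbf 1^{\rm T}&5&0\\-9\cdot\mathbf 1^{\rm T}&0&45.1\end{pmatrix}\in\mathbb R^{7,7}.$$

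This symmetric Z-matrix is irreducibly diagonally dominant with positive diagonal, so it is a Stieltjes matrix. Take blocks of order one, $B=D=\operatorname{diag}(A)$ and $K=6$.

For $k\leqslant5$, let $L_k$ have the entry 1 in position $(k,6)$ and in the positions $(6,j)$ with $j\leqslant5$, $j\ne k$, and zeros elsewhere. Let $E_k$ have the single nonzero entry 1 in position $(k,k)$. Let $L_6=0$ and $E_6=\operatorname{diag}(0,0,0,0,0,1,1)$. For $k\leqslant5$, we have $L_k\leqslant C$, and $L_k$ is strictly lower triangular in any ordering that ends with $6,k$. So the family is 5-ordered.

For $f=Dh$, forward substitution gives

$$f^{\rm T}Gf=h^{\rm T}Dh+\sum_{k=1}^5h_k\Big(h_6+\frac15\sum_{j\leqslant5,\ j\ne k}h_j\Big). \tag{3.19}$$

The symmetric matrix of this form in $h$ has diagonal $D$ and nonnegative off-diagonal entries. Its off-diagonal row sums are $1.3$ in the first five rows, $2.5$ in the sixth and $0$ in the seventh. It is strictly diagonally dominant, so $G$ is s.p.d.

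Now take $u=(1,1,1,1,1,0,-1)^{\rm T}$ and

$$f=Au=(19,19,19,19,19,-5,-90.1)^{\rm T}.$$

Then $h_1=\dots=h_5=1.9$ and $h_6=-1$. By (3.19),

$$f^{\rm T}Gf=180.5+5+\frac{90.1^2}{45.1}+4.94>370.44>370.2=2f^{\rm T}A^{-1}f.$$

By Lemma 1 the method (3.4) does not converge, although $G$ is s.p.d.

We next introduce relaxation parameters and replace (3.2) by

$$M_k=\frac1\omega(B-\gamma L_k). \tag{3.20}$$

The choice $\gamma=\omega$ gives SOR sweeps. The parameter bound below has the same form as that of Frommer and Mayer [2] for the unsymmetrized method with an H-matrix. Weak regularity of $D=B-N$ is not assumed here.

**Theorem 4.** *Let $A$ be s.p.d., and let $\widehat A\succeq A$ be a Stieltjes matrix written as in (3.1). Assume that $B^{-1}=FF^{\rm T}$ with a nonsingular block diagonal matrix $F\geqslant0$, and that $Z\geqslant C$ is a symmetric matrix with $B-Z\succeq A$. Then $\varrho=\rho(B^{-1}Z)<1$. If*

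$$0\leqslant\gamma<\frac2{1+\varrho},\qquad0<\omega<\frac2{1+\varrho}, \tag{3.21}$$

*then statements* (a) *and* (b) *of Theorem 3 hold for the multisplitting (3.20), (3.3).*

**Proof.** Put $\widetilde Z=F^{\rm T}ZF$ and $\widetilde L_k=F^{\rm T}L_kF$. The matrix $\widetilde Z$ is nonnegative, symmetric and similar to $B^{-1}Z$. Since $I-\widetilde Z=F^{\rm T}(B-Z)F\succ0$, the Perron–Frobenius theorem gives $\varrho<1$.

Let $\tau=\max(1,\gamma,\omega)$, so that $\tau<2/(1+\varrho)$. We double the system, as in Gremban's reduction [16], and set

$$\mathcal C=\begin{pmatrix}\tau\widetilde Z&(\tau-1)I\\(\tau-1)I&\tau\widetilde Z\end{pmatrix},\qquad
\mathcal L_k=\gamma\begin{pmatrix}\widetilde L_k&0\\0&\widetilde L_k\end{pmatrix},\qquad
\mathcal E_k=\begin{pmatrix}E_k&0\\0&E_k\end{pmatrix}.$$

We have $\mathcal C\geqslant0$ and $\rho(\mathcal C)\leqslant\tau\varrho+\tau-1<1$. Thus $I-\mathcal C$ is a Stieltjes matrix. If the $L_k$ are $q$-ordered, then the $\mathcal L_k$ are $q$-ordered with respect to $\mathcal C$, because $F\geqslant0$ and $\gamma F^{\rm T}CF\leqslant\tau\widetilde Z$.

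We apply Theorems 1 and 2 to $I-\mathcal C$, with the identity matrix in place of both $D$ and $B$. The matrices $I-\mathcal L_k$ are nonsingular. The matrix defined by (3.4) for the doubled system is $\operatorname{diag}(\widetilde G,\widetilde G)$, where $\widetilde G$ is the symmetric part of $\sum_kE_k(I-\gamma\widetilde L_k)^{-1}$.

On vectors of the form $(x^{\rm T},-x^{\rm T})^{\rm T}$, the matrix $I-\mathcal C$ acts as $\tau(I-\widetilde Z)$. For $q\leqslant4$, Theorem 1 therefore gives $\widetilde G\prec(2/\tau)(I-\widetilde Z)^{-1}$. Since $M_k^{-1}=\omega F(I-\gamma\widetilde L_k)^{-1}F^{\rm T}$ and $E_k$ commutes with $F$,

$$G=\omega F\widetilde GF^{\rm T}\prec\frac{2\omega}\tau(B-Z)^{-1}\preceq2A^{-1}.$$

For $q\leqslant2$, Theorem 2 gives $\widetilde G\succ0$, and hence $G\succ0$. Both statements now follow from Lemma 1. □

The bound on $\omega$ in (3.21) is best possible. Take $D=B=I$ of order 2, $C=Z=\varrho\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $A=\widehat A=I-C$ and all $L_k=0$. Then $I-GA$ has the eigenvalue $1-\omega(1+\varrho)$.

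Finally we return to the splittings considered in [9]. Let $D$ be the block diagonal part of $\widehat A$. Write $D=\Delta-\Lambda-\Lambda^{\rm T}$, with $\Delta$ diagonal and $\Lambda\geqslant0$ strictly lower triangular.

(i) *Band and Jacobi splittings.* Obtain $B$ from $D$ by deleting a symmetric set of off-diagonal entries, possibly none or all of them. Put $Z=B-\widehat A$.

(ii) *SSOR splitting with parameter $\theta\in(0,2)$.* Put $Z=C$ and

$$B=\frac1{\theta(2-\theta)}(\Delta-\theta\Lambda)\Delta^{-1}(\Delta-\theta\Lambda^{\rm T}).$$

**Corollary 1.** *Let $A$ be s.p.d., let $\widehat A\succeq A$ be a Stieltjes matrix, and let $B$ and $Z$ be given by* (i) *or* (ii). *If the multisplitting has the form (3.20), (3.3) with 2-ordered $L_k$, then the method (3.4) converges for all $\gamma$ and $\omega$ satisfying (3.21). In particular, it converges for $\gamma=\omega=1$.*

**Proof.** In case (i), $B$ is a symmetric Z-matrix with $B\geqslant D$, so it is a Stieltjes matrix. Write $B=c(I-Y)$ with $c>0$, $Y\geqslant0$ and $\rho(Y)<1$. The binomial series shows that $F=B^{-1/2}\geqslant0$. Also $Z=B-D+C\geqslant C$ and $B-Z=\widehat A\succeq A$.

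In case (ii), take $F=\sqrt{\theta(2-\theta)}\,(\Delta-\theta\Lambda^{\rm T})^{-1}\Delta^{1/2}\geqslant0$. With $P=(1-\theta)\Delta+\theta\Lambda$ we have

$$B-D=\frac1{\theta(2-\theta)}P\Delta^{-1}P^{\rm T}\succeq0,$$

and so $B-Z\succeq D-C\succeq A$.

In both cases $F$ is block diagonal, and Theorem 4 applies. □

Corollary 1 contains Theorems 3 and 4 of [9]. There the SSOR splitting was covered only for $\theta\in(0,1]$ and only for weights that make $G$ block diagonal.
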